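\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Placing the Particles in Particle Thompson Sampling:\\ Two Arms Are Harder Than Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many static particles particle Thompson sampling (PTS) needs when they may be placed deliberately. One particle set must keep the long-run average regret at most $\eps$, with probability one, on every $K$-arm Bernoulli bandit with means in $[\eta,1-\eta]$. For two arms we show that $\Theta(\eps^{-1/2})$ particles are necessary and sufficient. For $K\geq3$ arms, $2K^3$ particles suffice, however small $\eps$ and $\eta$ are; for three arms, 48 suffice. The reason is that a third arm lets Bayes' formula carry out a finite-state program that compares the arms. We also show that no finite set achieves $\eps=0$, and that $K$ particles give expected regret $\widetilde O(K^{1/3}T^{2/3})$ at a given horizon $T$.
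\end{abstract}

\section{Introduction}

Thompson sampling (TS) draws a parameter from the posterior distribution and plays the arm that is best for it. \emph{Particle Thompson sampling} (PTS), as studied by Zhou, Hajek, Choi and Walid \cite{ZHCW}, does the same with a prior supported on finitely many fixed points, called particles. The true parameter is usually not among them. Two kinds of failure are identified in \cite{ZHCW}. A self-reinforcing particle can hold the algorithm on a bad arm forever, and a counter-reinforcing pair can make it play a bad arm a fixed fraction of the time.

The natural remedy is to put particles near the true parameter, either by covering the parameter space or by regenerating them. A cover has size exponential in the number of arms and grows with the desired accuracy. However, the purpose of the particles is to produce good actions, and for that they need not approximate anything. We therefore ask: \emph{what is the smallest set of static particles with which PTS, on every instance and with probability one, has long-run average regret at most $\eps$?} We call a set with this property $\eps$-reliable.

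Our contributions are the following.
\begin{itemize}
\item For two Bernoulli arms, the smallest $\eps$-reliable set has between $1/(51\sqrt\eps)$ and $8/\sqrt\eps$ particles (Proposition~\ref{prop:two}).
\item For $K\ge3$ arms with means bounded away from 0 and 1, there is an $\eps$-reliable set of at most $2K^3$ particles for every $\eps>0$ (Proposition~\ref{prop:many}). Higher accuracy is obtained by moving the particles, without adding any. In particular, for small $\eps$, three arms need fewer particles than two.
\item Zero long-run regret cannot be guaranteed by any finite set (Proposition~\ref{prop:zero}). If only the expected regret at a given horizon matters, one particle per arm makes it sublinear on all instances (Proposition~\ref{prop:urn}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} gives the model and our main tool. Sections~\ref{sec:two} and~\ref{sec:many} treat two arms and three or more arms. Section~\ref{sec:other} varies the requirement, and Section~\ref{sec:end} discusses limitations and open problems. Proofs are in the appendices.

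\section{Related Work}\label{sec:related}

The closest work is \cite{ZHCW}. Its Appendix B.4 considers two arms and $N$ random particles. Subject to a convergence conjecture, it shows that a random grid is consistent with high probability on a fixed instance. Under the same conjecture, independent uniform particles give, with high probability, either average regret $O(N^{-1/3})$ or nearly maximal regret. Our guarantees are unconditional and hold with probability one on each instance, for a single particle set.

Dai, Chen and Qian \cite{DCQ} classify the long-run behavior of TS with two misspecified models and give stability conditions for larger finite classes. Limits and cycles of misspecified Bayesian learning are studied in \cite{Nyarko,EPY,FLS}. These papers take the model class as given. Here the class is chosen, and it must serve a continuum of instances.

The regret bounds in \cite{GMM,LiuLi} need positive prior mass on the true parameter. The bound in \cite{Simchowitz} needs a prior close to the true prior in total variation. Neither condition is available here. Ensemble sampling succeeds with few models \cite{JAS}, but those models move with the data.

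A wrong model can lead to good actions. Banerjee and Gopalan \cite{BG} identify instances on which $\eps$-greedy and LinUCB tolerate large misspecification, and Zhang and Combes \cite{ZC} show that a mismatched posterior can improve TS. We know of no earlier bound on the smallest support for which TS works on all instances. The distinction between succeeding with high probability and with probability one is classical for learning automata \cite{LPT}.

Several ideas in the proofs have known origins. Our trajectories are expanding cycles, like those of fictitious play in Shapley's example \cite{Shapley}. Lemma~\ref{lem:rules}(b) adapts the telescoping inequality for fictitious play \cite{MSS}. Comparing successes after equalizing failures is the principle of play-the-winner sampling \cite{SW}. Proposition~\ref{prop:urn} uses Rubin's continuous-time embedding of an urn \cite{Davis}.

\section{Setup and Preliminaries}\label{sec:setup}

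\subsection{Bernoulli bandits and PTS}

There are $K\ge2$ arms with unknown means $\mu\in[0,1]^K$. Let $n_a(t)$, $s_a(t)$ and $f_a(t)$ count the plays, successes and failures of arm $a$ in the first $t$ steps. With $\Delta_a=\max_d\mu_d-\mu_a$, the cumulative regret is $\Reg(t)=\sum_a\Delta_an_a(t)$.

A particle set is a set $\calP=\{\theta^{(1)},\dots,\theta^{(N)}\}\subset(0,1)^K$. Particle $i$ \emph{recommends} the arm $\arg\max_a\theta^{(i)}_a$, with ties broken deterministically. As in \cite[Algorithm 2]{ZHCW}, the weights start uniform and follow Bayes' formula:
\[
w_{t,i}\propto e^{-L_i(t)},\qquad L_i(t)=-\sum_a\Big[s_a(t)\ln\theta^{(i)}_a+f_a(t)\ln(1-\theta^{(i)}_a)\Big].
\]
At time $t=0,1,\dots$, PTS draws a particle $I_t\sim w_t$ and plays the arm it recommends.

\begin{definition}[Reliability]
Let $\Theta_\eta=[\eta,1-\eta]^K$, where $0\le\eta<1/2$. A particle set is \emph{$\eps$-reliable on $\Theta_\eta$} if, for every $\mu\in\Theta_\eta$, PTS satisfies $\limsup_{t}\Reg(t)/t\le\eps$ almost surely. The smallest size of such a set is denoted by $N_K(\eps,\eta)$.
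\end{definition}

The particles may depend on $K,\eps,\eta$, but not on $\mu$. They need not lie in $\Theta_\eta$. If $\eps<1-2\eta$, every arm must be recommended by some particle, so $N_K(\eps,\eta)\ge K$.

\subsection{Particles as linear rules}

Write $\bar s_a=\mu_an_a$ and $\bar f_a=(1-\mu_a)n_a$.

\begin{definition}[Rule]
A \emph{rule} consists of an arm $b$ and a vector $\alpha\in[0,\infty)^K$. Its \emph{cost} is
\[
c(t)=\alpha_b\bar f_b(t)+\sum_{d\ne b}\alpha_d\bar s_d(t).
\]
Its \emph{particle at scale} $\Gamma>0$ has $\theta_b=1-\frac13e^{-\Gamma\alpha_b}$ and $\theta_d=\frac13e^{-\Gamma\alpha_d}$ for $d\ne b$.
\end{definition}

This particle recommends $b$. It is penalized mainly for failures of its own arm and successes of the other arms. We identify each rule with its particle.

\begin{lemma}\label{lem:rules}
Take $N$ rules with costs $c_1,\dots,c_N$, and let $H(t)=\min_ic_i(t)$. Let $\delta>0$, and run PTS on their particles at a scale $\Gamma\ge(2+\ln N)/\delta$. For every $\mu\in[0,1]^K$, almost surely, for all large $t$:
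\begin{itemize}
\item[(a)] $c_{I_t}(t)\le H(t)+\delta t$;
\item[(b)] $H(t)-H(t')\le\sum_{k=t'}^{t-1}\big[c_{I_k}(k+1)-c_{I_k}(k)\big]+\delta t$ for all $t'\le t$.
\end{itemize}
\end{lemma}

Part (a) says that PTS follows a nearly cheapest rule. Part (b) says that the least cost rises only as fast as the drawn rules raise their own costs. The second property prevents the algorithm from lingering at an unstable tie between self-reinforcing particles. The proof is in Appendix~\ref{app:rules}.

\section{Reliable Particles for Two Arms}\label{sec:two}

\begin{proposition}[Two arms]\label{prop:two}
For $0\le\eta\le1/4$ and $0<\eps\le1/24$,
\[
\frac1{51\sqrt\eps}\le N_2(\eps,\eta)\le\frac8{\sqrt\eps}.
\]
\end{proposition}

Thus the best long-run regret that $N$ static particles can guarantee is of order $N^{-2}$.

The construction starts from the identity $\bar f_1\bar s_2-\bar f_2\bar s_1=n_1n_2(\mu_2-\mu_1)$. If the cheapest rules for arms 1 and 2 had costs $2\sqrt{\bar f_1\bar s_2}$ and $2\sqrt{\bar f_2\bar s_1}$, PTS would prefer the better arm. A geometric mean is a minimum of linear functions, and a grid of these functions approximates it to second order. A small rotation of the coordinates supplies exploration.

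For the lower bound, we show that the best-fitting particles for the two arms must change order near every instance with $\mu_1=\mu_2$. Along a suitable line of instances and arm frequencies, one pair of particles can do so only on an interval of length $O(\sqrt\eps)$. Appendix~\ref{app:two} contains both proofs.

\section{Reliable Particles for Three or More Arms}\label{sec:many}

\begin{proposition}[Three or more arms]\label{prop:many}
For every $K\ge3$, $\eps>0$ and $0<\eta<1/2$,
\[
N_K(\eps,\eta)\le2K^3,\qquad\text{and}\qquad N_3(\eps,\eta)\le48 .
\]
\end{proposition}

We first describe a class of programs that PTS can execute, and then give a program that finds a good arm.

\subsection{Networks of stations}

Consider a finite set of \emph{stations}. Each station $\sigma$ has a position $x(\sigma)\in\mathbb Z^K$ and one \emph{idle} arm $\iota(\sigma)$. Its other arms are \emph{active}. A station $\tau\ne\sigma$ is a \emph{candidate} for $\sigma$ if $x_d(\tau)\ge x_d(\sigma)$ for every active arm $d$ of $\sigma$. The \emph{successors} of $\sigma$ are its candidates with the largest coordinate $x_{\iota(\sigma)}$.

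\begin{definition}[Network]
The stations form a \emph{network} if the following hold.
\begin{itemize}
\item[(N1)] Every station $\sigma$ has one or two successors. They are strictly higher than $\sigma$ in its active coordinates and strictly lower in its idle coordinate.
\item[(N2)] A station $\sigma$ with two successors, called a \emph{test}, has two distinguished active arms, the \emph{defender} and the \emph{challenger}. These arms index its successors. For each of the two orderings $(a,b)$ of these arms, the successors $\sigma^a,\sigma^b$ have equal coordinates outside $\{a,b\}$, arm $a$ is active at $\sigma^a$, and
\[
x_a(\sigma^a)>x_a(\sigma^b),\qquad x_b(\sigma^a)-x_b(\sigma)=x_a(\sigma^b)-x_a(\sigma).
\]
\end{itemize}
\end{definition}

A \emph{route} is an infinite sequence of stations, each a successor of the previous one. Arm $a$ \emph{wins} at a test $\sigma$ if the route continues to $\sigma^a$. Given $\mu$ and $\eps$, a route is \emph{correct} if, at every test on it, the defender wins whenever $\mu_{\rm def}\ge\mu_{\rm ch}$ and the challenger wins whenever $\mu_{\rm ch}\ge\mu_{\rm def}+\eps/2$.

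To turn a network into particles, fix a large number $R$ and put $\gamma=\eps\eta/4$. For each station $\sigma$ and each of its active arms $b$, take the rule with arm $b$ and cost
\begin{equation}\label{eq:rule}
c_{\sigma,b}=\beta_{\sigma,b}\,R^{-x_b(\sigma)}\bar f_b+\gamma\sum_{d\ne b}R^{-x_d(\sigma)}\bar s_d .
\end{equation}
Here $\beta_{\sigma,b}=1+\eps$ if $b$ is the challenger at $\sigma$, and $\beta_{\sigma,b}=1$ otherwise. There are $K-1$ particles per station.

\begin{proposition}[PTS executes any network]\label{prop:sim}
Fix a network with $K\ge3$, and fix $\eps\in(0,1]$ and $\eta\in(0,1/2)$. There is a constant $C$ such that, for all large $R$ and all $\Gamma$ large in terms of $R$, PTS with the rules \eqref{eq:rule} has the following property. For every $\mu\in\Theta_\eta$, almost surely there are a correct route $\sigma_1,\sigma_2,\dots$ and times $T_1<T_2<\cdots$ such that
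\begin{equation}\label{eq:ratio}
\frac{n_d(t)}{n_a(t)}\le C\max_{\tau,\tau'}R^{\,x_d(\tau)-x_a(\tau')}\qquad\text{for all arms $a,d$ and }T_k\le t<T_{k+1},
\end{equation}
where $\tau,\tau'$ range over $\sigma_k$ and its successors.
\end{proposition}

Informally, a station keeps the failure count of each active arm $d$ proportional to $R^{x_d(\sigma)}$. The idle arm falls behind and acts as a timer. When it has fallen far enough, a successor becomes cheapest and takes over. At a test, the costs of the two successors have the same leading term. The next term compares the successes of two arms whose failures have been equalized, which is a comparison of their odds. No grid of values is involved, so the precision costs no particles. A test occupies three arms: two are compared while the third keeps time.

\subsection{A network that finds a good arm}\label{sec:network}

Number the arms $0,\dots,K-1$ modulo $K$. The network consists of $K$ copies of one \emph{block}. The block repeatedly tests arm 0 against the other arms, and it is left when arm 0 loses. It has an \emph{entry} $E$, and its \emph{exits} are denoted by the letter $F$.

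\textbf{The block for $K=3$.} For a test, the defender and its successor are listed first.
\begin{center}
\begin{tabular}{c|c|c|c|c}
station & $(x_0,x_1,x_2)$ & idle arm & arms tested & successors\\ \hline
$E$ & $(3,-1,6)$ & 2 & & $Q$\\
$Q$ & $(4,1,1)$ & 0 & $1,2$ & $U,\ U'$\\
$U$ & $(0,3,2)$ & 2 & $0,1$ & $V,\ F$\\
$U'$ & $(0,2,3)$ & 1 & $0,2$ & $V',\ F'$\\
$V$ & $(2,4,0)$ & 1 & & $Q$\\
$V'$ & $(2,0,4)$ & 2 & & $Q$\\
$F$ & $(1,5,0)$ & 0 & & next copy\\
$F'$ & $(1,0,5)$ & 0 & & next copy
\end{tabular}
\end{center}

\textbf{The block for $K\ge4$.} Let $b_k=k+1$ for $1\le k\le K-2$, and let $b_{K-1}=1$. There are $2K+1$ stations.
\begin{itemize}
\item For $1\le k\le K+1$, station $Q_k$ has $x_0=4k$ and $x_j=2\big((k-j-1)\bmod(K+1)\big)$ for $1\le j\le K-1$, except that $x_1(Q_{K+1})=1$. The idle arm is $k$ for $k\le K-1$, is 1 for $k=K$, and is 0 for $k=K+1$. For $k\le K-1$, the defender is 0 and the challenger is $b_k$.
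\item For $1\le k\le K-1$, station $F_k$ has the position of $Q_{k+1}$, except that $x_0=4k+2$ and $x_{b_k}=2K+2$. Its idle arm is 0.
\item Station $E$ has $x_0=4K+2$, $x_{K-1}=2K+3$, and all other coordinates $-1$. Its idle arm is $K-1$.
\end{itemize}
The entry leads to the loop $Q_{K+1}\to Q_1\to\cdots\to Q_{K+1}$. A win by the challenger at $Q_k$ leads to $F_k$.

\textbf{Assembly.} In copy $a$, arm $a+j$ takes the role of arm $j$. A station with position $x$ in the block receives the coordinate
\begin{equation}\label{eq:copy}
6K(K-1-j)+x_j\quad\text{for arm }a+j,\qquad j=0,\dots,K-1.
\end{equation}
With these offsets, arm $a$ receives almost all the plays in copy $a$, and the exits of copy $a$ lead to the entry of copy $a+1$. Appendix~\ref{app:many} verifies these statements and proves Propositions~\ref{prop:many} and~\ref{prop:sim}.

\section{Stronger and Weaker Requirements}\label{sec:other}

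Since the bound in Proposition~\ref{prop:many} does not involve $\eps$, one might hope to take $\eps=0$. This is not possible.

\begin{proposition}\label{prop:zero}
For $K\ge2$ and $0\le\eta<1/2$, no finite particle set is $0$-reliable on $\Theta_\eta$.
\end{proposition}

In the other direction, suppose that a small probability of failure is acceptable. Then self-reinforcement can itself be used to select the best arm.

\begin{proposition}\label{prop:urn}
For every $K\ge2$ and $T\ge1$, there is a set of $K$ particles such that, for every $\mu\in[0,1]^K$,
\[
\E[\Reg(T)]\le16\big(KT^2\ln(KT)\big)^{1/3}+3 .
\]
\end{proposition}

These $K$ particles all lie next to the origin. With fewer than $K$ particles some arm is never played, so the worst-case regret is $T$. Both propositions are proved in Appendix~\ref{app:other}.

\section{Conclusions and Future Work}\label{sec:end}

Reliable PTS does not require the particles to cover the parameter space. Two arms need $\Theta(\eps^{-1/2})$ particles, while for $K\geq3$ the number lies between $K$ and $2K^3$ for all small $\eps$.

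Proposition~\ref{prop:many} describes what static particles can do in principle. Its particles are extremely close to the corners of the cube, and we give no bound on the time needed to reach the asymptotic regime. It would be useful to know how many particles are needed when this time must be polynomial in $K$ and $1/\eps$. The correct order in $K$ is also open. Finally, our proof for $K\ge3$ needs $\eta>0$. Flipping each observation independently with probability $\eta$ maps any instance into $\Theta_\eta$ and multiplies all gaps by $1-2\eta$, so the result extends to $[0,1]^K$ with this preprocessing. We do not know whether it does so without it.

\begin{thebibliography}{99}
\bibitem{BG} D. Banerjee and A. Gopalan. Bad values but good behavior: learning highly misspecified bandits with function approximation. In \emph{AISTATS}, PMLR 300:1891--1899, 2026.
\bibitem{DCQ} X. Dai, D. Chen, and Y. Qian. Dynamic decision-making under model misspecification: a stochastic stability approach. arXiv:2602.17086, 2026.
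\bibitem{Davis} B. Davis. Reinforced random walk. \emph{Probability Theory and Related Fields}, 84, 1990.
\bibitem{EPY} I. Esponda, D. Pouzo, and Y. Yamamoto. Asymptotic behavior of Bayesian learners with misspecified models. \emph{Journal of Economic Theory}, 195, 2021.
\bibitem{FLS} D. Fudenberg, G. Lanzani, and P. Strack. Limit points of endogenous misspecified learning. \emph{Econometrica}, 89, 2021.
\bibitem{GMM} A. Gopalan, S. Mannor, and Y. Mansour. Thompson sampling for complex online problems. In \emph{ICML}, 2014.
\bibitem{JAS} D. Janz, A. Akhavan, and C. Szepesv\'ari. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
\bibitem{LPT} D. Lamberton, G. Pag\`es, and P. Tarr\`es. When can the two-armed bandit algorithm be trusted? \emph{Annals of Applied Probability}, 14, 2004.
\bibitem{LiuLi} C.-Y. Liu and L. Li. On the prior sensitivity of Thompson sampling. In \emph{ALT}, 2016.
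\bibitem{MSS} D. Monderer, D. Samet, and A. Sela. Belief affirming in learning processes. \emph{Journal of Economic Theory}, 73, 1997.
\bibitem{Nyarko} Y. Nyarko. Learning in mis-specified models and the possibility of cycles. \emph{Journal of Economic Theory}, 55, 1991.
\bibitem{Shapley} L. S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}. Princeton University Press, 1964.
\bibitem{SA} M. Sharir and P. K. Agarwal. \emph{Davenport--Schinzel Sequences and Their Geometric Applications}. Cambridge University Press, 1995.
\bibitem{Simchowitz} M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dud\'ik, and R. E. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. In \emph{NeurIPS}, 2021.
\bibitem{SW} M. Sobel and G. H. Weiss. Play-the-winner sampling for selecting the better of two binomial populations. \emph{Biometrika}, 57, 1970.
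\bibitem{ZC} R. Zhang and R. Combes. Thompson sampling for combinatorial bandits: polynomial regret and mismatched sampling paradox. arXiv:2410.05441, 2024.
\bibitem{ZHCW} Z. Zhou, B. Hajek, N. Choi, and A. Walid. Regenerative particle Thompson sampling. arXiv:2203.08082, 2022.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:rules}}\label{app:rules}

Let $\hat c_i$ be the cost $c_i$ with the actual counts $s,f$ in place of $\bar s,\bar f$. Put $\hat H=\min_i\hat c_i$ and $L=\min_iL_i$. By the definition of the particles, every increment of $L_i-\Gamma\hat c_i$ lies in $[0,\ln3]$. In particular, $\Gamma\hat H(t)\le L(t)\le\Gamma\hat H(t)+t\ln3$.

Let $\xi_t=-\ln w_{t,I_t}\geq0$. Given the past, $\xi_t$ exceeds $z$ with probability at most $Ne^{-z}$, and its mean is the entropy of $w_t$, which is at most $\ln N$. The Borel--Cantelli lemma and the strong law for martingales give, almost surely,
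\[
\xi_t=O(\ln t),\qquad\sum_{k<t}\xi_k\le t\ln N+o(t).
\]
Since $w_{t,i}\le e^{L(t)-L_i(t)}$, we have $L_{I_t}(t)\le L(t)+\xi_t$. Therefore
\[
\hat c_{I_t}(t)\le\hat H(t)+\frac{\ln3}{\Gamma}\,t+o(t).
\]
The same inequality gives $L(k+1)-L(k)\le L_{I_k}(k+1)-L_{I_k}(k)+\xi_k$. Summing over $t'\le k<t$,
\[
\hat H(t)-\hat H(t')\le\sum_{k=t'}^{t-1}\big[\hat c_{I_k}(k+1)-\hat c_{I_k}(k)\big]+\frac{\ln3+\ln N}{\Gamma}\,t+o(t).
\]
Each $\hat c_i-c_i$ is a martingale with bounded increments. So is the sum over $k<t$ of the increment of $\hat c_{I_k}-c_{I_k}$ from $k$ to $k+1$. Removing the hats therefore changes the last two displays by $o(t)$, almost surely and uniformly in $t'\le t$. Since $\ln3<2$, the lemma follows. \qed

\section{Proof of Proposition \ref{prop:two}}\label{app:two}

\subsection{Upper bound}

Fix an integer $m\ge2$. Let $h=1/m^2$ and $\Lambda=\{k/m,\ m/k:1\le k\le m\}$. For $f,s\ge0$, put
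\[
X=f-hs,\quad Y=s+hf,\quad\ell_\lambda(f,s)=\lambda X+Y/\lambda,\quad G(f,s)=\min_{\lambda\in\Lambda}\ell_\lambda(f,s).
\]
The coefficients of $f$ and $s$ in $\ell_\lambda$ are nonnegative, because $\lambda\le m$.

\begin{lemma}\label{lem:G}
$XY\le G^2/4\le XY+h(X^2+Y^2)$.
\end{lemma}

\begin{proof}
We have $\ell_\lambda^2=4XY+(\lambda X-Y/\lambda)^2$. It suffices to find $\lambda\in\Lambda$ with $|\lambda X-Y/\lambda|\le2\max(X,Y)/m$. The case $X=Y=0$ is trivial. If $X\ge Y$ and $X>0$, let $\lambda_0=\sqrt{Y/X}$ and choose $\lambda\in\Lambda\cap[\lambda_0,\lambda_0+1/m]$. Then
\[
|\lambda X-Y/\lambda|=X(\lambda-\lambda_0)(\lambda+\lambda_0)/\lambda\le2X/m .
\]
The case $Y>X\ge0$ is symmetric, since $\Lambda$ is closed under inversion. If $X<0$, then $-X\le hs\le hY$, and $\lambda=m$ works.
\end{proof}

For each $\lambda\in\Lambda$, take a rule for arm 1 with cost $\ell_\lambda(\bar f_1,\bar s_2)$ and a rule for arm 2 with cost $\ell_\lambda(\bar f_2,\bar s_1)$. This gives $4m-2$ rules. Apply Lemma~\ref{lem:rules} with $\delta=h^3$, and write $G_1=G(\bar f_1,\bar s_2)$ and $G_2=G(\bar f_2,\bar s_1)$.

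Let $\mu\in[0,1]^2$. By symmetry we may assume $\Delta=\mu_2-\mu_1>0$. Note that
\[
XY=(1-h^2)fs+h(f^2-s^2),\qquad X^2+Y^2=(1+h^2)(f^2+s^2).
\]
Lemma~\ref{lem:G} and $\bar f_2^{\,2}+\bar s_1^{\,2}\le t^2$ give
\begin{align*}
\tfrac14(G_1^2-G_2^2)&\ge(1-h^2)n_1n_2\Delta+h\bar f_1^{\,2}-h\bar s_2^{\,2}-2h\bar f_2^{\,2}-h^3t^2\\
&\ge n_2\big[(1-h^2)n_1\Delta-2ht\big]+h\big(\bar f_1^{\,2}-h^2t^2\big).
\end{align*}
Suppose $n_1\Delta\ge3ht$. The bracket is then nonnegative and $\bar f_1\ge n_1\Delta\ge3ht$, so the right side is at least $8h^3t^2$. Taking $\lambda=1$ shows $G_1+G_2\le2t$. Hence $G_1-G_2\ge16h^3t$, and by Lemma~\ref{lem:rules}(a), arm 1 is not played at time $t$ if $t$ is large.

It follows that $\Reg(t)=n_1(t)\Delta\le3ht+O(1)$ almost surely. With $m=\lceil\sqrt{3/\eps}\,\rceil$, the set is $\eps$-reliable and has $4m-2\le8/\sqrt\eps$ particles. \qed

\subsection{Lower bound}

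Let $\calP$ be an $\eps$-reliable set of $N$ particles on $\Theta_{1/4}$. Let $\calP_a$ be the set of indices of particles recommending arm $a$. Both $\calP_1$ and $\calP_2$ are nonempty. Define
\[
\chi(z,u)=-z\ln u-(1-z)\ln(1-u),\qquad D_i(r,\mu)=r\chi(\mu_1,\theta_1^{(i)})+(1-r)\chi(\mu_2,\theta_2^{(i)}).
\]
Up to a term independent of $i$, this is the line of particle $i$ in the divergence diagram of \cite{ZHCW}. Let $r_t=n_1(t)/t$.

\begin{lemma}\label{lem:trap}
Let $\mu\in(0,1)^2$ and $r\in(0,1)$. Suppose that some $j\in\calP_2$ has $D_j(r,\mu)<D_i(r,\mu)$ for all $i\in\calP_1$. Then, with positive probability, $r_t\le r$ for all $t\geq1$.
\end{lemma}

\begin{proof}
Let $Z_t=\max_a|s_a(t)-\bar s_a(t)|$. Then $L_i(t)=tD_i(r_t,\mu)+O(Z_t)$. By continuity, there is $\zeta\in(0,r)$ such that $\calP_1$ has total weight at most $Ne^{-\zeta t}$ whenever $r_t\in[r-\zeta,r]$ and $Z_t\le\zeta t$.

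Take $t_0\ge2/\zeta$. Condition on a history in which the first $t_0$ plays are of arm 2 and give $\lfloor\mu_2t_0\rfloor$ successes. This history has positive probability. For $t\ge t_0$, the Azuma--Hoeffding inequality bounds the conditional probability of $Z_t>\zeta t$ by $4e^{-\zeta^2t/8}$. Choose $t_0$ so that $\sum_{t\ge t_0}(4e^{-\zeta^2t/8}+Ne^{-\zeta t})<1$. With positive probability, arm 1 is then never played when $r_t\in[r-\zeta,r]$. Since $r_{t_0}=0$ and later increments of $r_t$ are less than $\zeta$, it never exceeds $r$.
\end{proof}

For $z\in[3/8,5/8]$, put $r(z)=1/4+z/2\in[7/16,9/16]$ and $\mu^\pm(z)=(z\pm3\eps,z)\in\Theta_{1/4}$. Let $i(z)$ minimize $D_i(r(z),\mu^+(z))$ over $\calP_1$, and let $j(z)$ minimize $D_j(r(z),\mu^-(z))$ over $\calP_2$. Break ties by index.

Under $\mu^+(z)$, the event in Lemma~\ref{lem:trap} gives average regret at least $3\eps\cdot7/16>\eps$. Reliability therefore forces $i(z)$ to be a minimizer over all particles. By the same argument with the arms exchanged, $j(z)$ is a minimizer over all particles under $\mu^-(z)$.

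The functions being minimized are polynomials in $z$ of degree at most two. The lower envelope of $n$ such polynomials has at most $2n-1$ pieces \cite{SA}. So there is an interval $J\subset[3/8,5/8]$ of length at least $1/(8N)$ on which $i(z)=i$ and $j(z)=j$ are constant. Write
\[
D_i(r,\mu)-D_j(r,\mu)=r\phi(\mu_1)+(1-r)\psi(\mu_2),\qquad q(z)=r(z)\phi(z)+(1-r(z))\psi(z).
\]
Here $\phi(z)=\chi(z,\theta^{(i)}_1)-\chi(z,\theta^{(j)}_1)$ is affine with slope $\phi'$, and $\psi$ is defined likewise for arm 2. We regard $q$ as a polynomial of degree at most two on the real line. The two minimality properties say that
\[
q(z)+3\eps r(z)\phi'\le0\le q(z)-3\eps r(z)\phi'\qquad(z\in J).
\]
Hence $|q|\le2\eps|\phi'|$ on $J$.

Since $\phi(0)\phi(1)\le0$, the function $\phi$ has a zero in $[0,1]$. If $\phi'=0$, then $\phi\equiv0$, so $q=0$ on $J$ and $\psi\equiv0$. This would give $\theta^{(i)}=\theta^{(j)}$, which is impossible. Thus $\phi'\ne0$. Because $r(3/2)=1$, we have $|q(3/2)|=|\phi(3/2)|\ge|\phi'|/2$. On the other hand, Lagrange interpolation at the endpoints and midpoint of $J$ gives
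\[
|q(3/2)|\le\frac{8\,(9/8)^2}{|J|^2}\cdot2\eps|\phi'|\le1296N^2\eps|\phi'| .
\]
Therefore $N^2\eps\ge1/2592>1/51^2$. \qed

\section{Proofs of Propositions \ref{prop:many} and \ref{prop:sim}}\label{app:many}

\subsection{Executing a network}

Let $N$ be the number of rules \eqref{eq:rule}. Put
\[
u^\sigma_d=R^{-x_d(\sigma)}\bar f_d,\qquad o_d=\frac{\mu_d}{1-\mu_d}\in[\eta,1/\eta],\qquad g_{\sigma,b}=\beta_{\sigma,b}-\gamma o_b .
\]
Then $(1-\eps/4)\beta_{\sigma,b}\le g_{\sigma,b}\le\beta_{\sigma,b}$, so $g_{\sigma,b}\in[1/2,2]$, and
\begin{equation}\label{eq:common}
c_{\sigma,b}=g_{\sigma,b}\,u_b^\sigma+\gamma\sum_do_du_d^\sigma .
\end{equation}
The sum is the same for all rules of station $\sigma$. The quantities $u_d^\sigma$ and $H$ are nondecreasing in time and have bounded increments.

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on the network, $\eps$ and $\eta$. We first choose $R$ large in terms of these, and then $\delta>0$ small in terms of $R$. All coefficients in \eqref{eq:rule} are positive, so $H(t)/t$ is bounded below by a positive number that does not depend on $\mu\in\Theta_\eta$. For large $\Gamma$, Lemma~\ref{lem:rules} therefore holds with $\delta H(t)$ in place of $\delta t$. Fix a sample path on which it holds. The rest of the argument is deterministic, and all times are taken sufficiently large. A term $O(1)$ is bounded in time but may depend on $R$.

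A station is \emph{drawn} when one of its rules is drawn. From \eqref{eq:common}, the definition of $H$ and Lemma~\ref{lem:rules}(a),
\begin{align}
\max_du_d^\sigma&\gtrsim H&&\text{for every station }\sigma,\label{eq:F1}\\
\max_du_d^\sigma&\lesssim H&&\text{if $\sigma$ is drawn},\label{eq:F2}\\
g_{\sigma,b}u_b^\sigma&\le g_{\sigma,d}u_d^\sigma+\delta H&&\text{if $(\sigma,b)$ is drawn and $d$ is active at $\sigma$}.\label{eq:F3}
\end{align}
Call time $t$ \emph{aligned at $\sigma$} if $\sigma$ is drawn at $t$ and $u_d^\sigma(t)\ge H(t)/(32N)$ for all active arms $d$ of $\sigma$.

\begin{lemma}\label{lem:aligned}
There are infinitely many aligned times, and consecutive ones $t<t^+$ satisfy $H(t^+)\le3H(t)$.
\end{lemma}

\begin{proof}
Given $t'$, let $t''$ be the first time with $H(t'')\ge2H(t')$. Suppose that no time in $[t',t'')$ is aligned. Whenever a rule $(\sigma,b)$ is drawn in this interval, \eqref{eq:F3} gives
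\[
\beta_{\sigma,b}u_b^\sigma\le\frac43\Big(\frac1{16N}+\delta\Big)2H(t')\le\frac{H(t')}{4N}.
\]
The ensuing increment of $c_{\sigma,b}$ equals that of the nondecreasing quantity $\beta_{\sigma,b}u_b^\sigma$. So each rule contributes at most $H(t')/(4N)+O(1)$ to the sum in Lemma~\ref{lem:rules}(b). That lemma gives $(1-\delta)H(t'')\le\frac54H(t')+O(1)$, a contradiction. Thus there is an aligned time $t^+\ge t'$ with $H(t^+)<2H(t')$. Take $t'=t+1$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $t<t^+$ be consecutive aligned times, with $t$ aligned at $\sigma$. Let $\iota=\iota(\sigma)$, and let $\sigma'$ be a successor of $\sigma$. Throughout $[t,t^+]$,
\begin{equation}\label{eq:lower}
\bar f_d\gtrsim HR^{x_d(\sigma)}\quad(d\ne\iota),\qquad\bar f_\iota\gtrsim HR^{x_\iota(\sigma')},
\end{equation}
and only $\sigma$ and its successors are drawn.
\end{lemma}

\begin{proof}
At time $t$, the first bound follows from alignment. By (N1) and \eqref{eq:F2}, $u_d^{\sigma'}\le u_d^\sigma/R\lesssim H/R$ for $d\ne\iota$. So \eqref{eq:F1} forces $u_\iota^{\sigma'}\gtrsim H$, which is the second bound. Both bounds persist until $t^+$ by Lemma~\ref{lem:aligned}.

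If $\tau\ne\sigma$ is drawn in $[t,t^+]$, then at that time $\bar f_d\lesssim HR^{x_d(\tau)}$ for all $d$, by \eqref{eq:F2}. Compare this with \eqref{eq:lower}. Since positions are integers and $R$ is large, $\tau$ is a candidate for $\sigma$ and $x_\iota(\tau)\ge x_\iota(\sigma')$. Hence $\tau$ is a successor.
\end{proof}

\begin{lemma}\label{lem:move}
The station at which the aligned times occur changes infinitely often.
\end{lemma}

\begin{proof}
Suppose that all late aligned times are at $\sigma$, and let $\iota=\iota(\sigma)$. Then \eqref{eq:lower} holds at all late times. So does $\max_du_d^\sigma\lesssim H$, by Lemma~\ref{lem:aligned} and \eqref{eq:F2} at the next aligned time. By \eqref{eq:lower}, arm $\iota$ is played infinitely often. Station $\sigma$ never plays it, so a rule $(\sigma',\iota)$ of some successor is drawn at arbitrarily late times.

Since $K\ge3$, some arm $d$ is active at both $\sigma$ and $\sigma'$. It satisfies $u_d^{\sigma'}\lesssim H/R$. When $(\sigma',\iota)$ is drawn, \eqref{eq:F3} gives $u_\iota^{\sigma'}\lesssim(1/R+\delta)H$. This contradicts \eqref{eq:lower}.
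\end{proof}

Divide the late aligned times into maximal runs at a single station. Let $\sigma_k$ be the station of the $k$th run and $T_k$ its first time. By Lemmas~\ref{lem:step} and~\ref{lem:move}, $(\sigma_k)$ is a route.

\begin{lemma}\label{lem:test}
After finitely many terms are discarded, the route is correct.
\end{lemma}

\begin{proof}
Let $\sigma=\sigma_k$ be a test, let $\rho=\sigma_{k-1}$, and let $\iota=\iota(\sigma)$. Let $z$ be the common $\iota$-coordinate of the successors of $\sigma$.

\emph{Step 1: the test takes time.} We claim that $\bar f_\iota(T_k)\gtrsim H(T_k)R^{z+1}$. Apply \eqref{eq:lower} to the last aligned time of the preceding run. If $\iota=\iota(\rho)$, it gives the exponent $x_\iota(\sigma)$, which exceeds $z$ by (N1). If $\iota\ne\iota(\rho)$, it gives the exponent $x_\iota(\rho)$. Suppose $x_\iota(\rho)\le z$, and let $\tau$ be a successor of $\sigma$. By (N1), $\tau$ is strictly higher than $\rho$ in the $K-2\geq1$ coordinates outside $\{\iota,\iota(\rho)\}$, so it is a candidate for $\rho$. It is also higher than $\sigma$ in coordinate $\iota(\rho)$. This is impossible, because $\sigma$ is a successor of $\rho$. The claim follows. By \eqref{eq:F2}, a successor of $\sigma$ can be drawn at a time $t\ge T_k$ only if
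\begin{equation}\label{eq:long}
H(t)\gtrsim R\,H(T_k).
\end{equation}

\emph{Step 2: the failures are balanced.} Suppose that correctness requires $a$ to win against $b$. Then
\begin{equation}\label{eq:odds}
o_a/\beta_{\sigma,a}\ge(1+\eps)\,o_b/\beta_{\sigma,b}.
\end{equation}
Indeed, if $a$ is the defender, this says $o_a\ge o_b$. If $a$ is the challenger, it says $o_a\ge(1+\eps)^2o_b$. That follows from $\mu_a\ge\mu_b+\eps/2$, because the log-odds function has derivative at least 4.

Assume for contradiction that $\sigma^b$ is drawn during $[T_k,T_{k+1}]$, for the first time at $t$. Only $\sigma$ and $\sigma^a$ are drawn in $[T_k,t)$. Let $v=x_b(\sigma^a)-x_b(\sigma)\ge1$. By (N2),
\begin{equation}\label{eq:twins}
u_b^{\sigma^a}=R^{-v}u_b^\sigma,\qquad u_a^{\sigma^b}=R^{-v}u_a^\sigma,\qquad u_a^{\sigma^a}\le R^{-v-1}u_a^\sigma .
\end{equation}
Whenever arm $b$ is played in $[T_k,t)$, we have
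\[
u_b^\sigma\le\frac{g_{\sigma,a}}{g_{\sigma,b}}\,u_a^\sigma+2\delta R^vH .
\]
If the play is made by $\sigma$, this follows directly from \eqref{eq:F3}. If it is made by $\sigma^a$, where $a$ is active, then \eqref{eq:F3} and \eqref{eq:twins} give $u_b^\sigma\le4u_a^\sigma/R+2\delta R^vH$, which is stronger for $R\ge16$. Considering the last such play, if there is one, we obtain
\[
u_b^\sigma(t)\le\frac{g_{\sigma,a}}{g_{\sigma,b}}\,u_a^\sigma(t)+2\delta R^vH(t)+u_b^\sigma(T_k)+O(1).
\]
Here $u_a^\sigma(t)\gtrsim H(t)$ by \eqref{eq:lower}, while $u_b^\sigma(T_k)\lesssim H(t)/R$ by \eqref{eq:F2} and \eqref{eq:long}. So the last three terms can be made an arbitrarily small fraction of $u_a^\sigma(t)$. By \eqref{eq:odds},
\[
o_b\frac{g_{\sigma,a}}{g_{\sigma,b}}\le\frac{o_a}{(1+\eps)(1-\eps/4)}\le(1-\eps/3)\,o_a .
\]
Consequently $o_bu_b^\sigma(t)\le(1-\eps/4)\,o_au_a^\sigma(t)$.

\emph{Step 3: the wrong successor is too expensive.} The two successors agree outside coordinates $a,b$. By \eqref{eq:common} and \eqref{eq:twins}, every rule $(\sigma^b,d)$ satisfies, at time $t$,
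\[
c_{\sigma^b,d}-c_{\sigma^a,a}\ge R^{-v}\Big[\gamma\big(o_au_a^\sigma-o_bu_b^\sigma\big)-\frac2Ru_a^\sigma\Big]\gtrsim R^{-v}H .
\]
For small $\delta$ this exceeds $\delta H$, which contradicts Lemma~\ref{lem:rules}(a). Hence $\sigma_{k+1}=\sigma^a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sim}]
Lemma~\ref{lem:test} provides the correct route. During $[T_k,T_{k+1})$, only $\sigma_k$ and its successors are drawn. So \eqref{eq:F2} bounds $\bar f_d$ from above and \eqref{eq:lower} bounds $\bar f_a$ from below, in terms of the positions of these stations. Since $\eta n_d\le\bar f_d\le n_d$, this gives \eqref{eq:ratio}.
\end{proof}

\subsection{Verifying the network}

\begin{lemma}\label{lem:network}
The stations of Section~\ref{sec:network} form a network with the successors stated there.
\end{lemma}

\begin{proof}
All coordinates in the block lie in $[-1,4K+4]$, and $4K+5<6K$. By \eqref{eq:copy}, for $1\le m\le K-1$, every station of copy $a+m$ is strictly lower than every station of copy $a$ in coordinates $a,\dots,a+m-1$, and strictly higher in the others. Thus a station of copy $a$ has candidates in other copies only if its idle arm is $a$. These candidates are exactly the stations of copy $a+1$, and they are lower in coordinate $a$ than any station of copy $a$.

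Consequently, if a station has a candidate in its own block, its successors are determined within the block. If it has none and its idle arm in the block is 0, its successor is the station of the next copy with the largest block coordinate $x_{K-1}$. That station is $E$, and (N1) holds for this step. It remains to list the candidates within a block.

\emph{The case $K=3$.} From the table, the candidates are
\[
E:\{Q\},\quad Q:\{U,U'\},\quad U:\{V,F\},\quad U':\{V',F',E\},\quad V:\{Q,V',E\},\quad V':\{Q,V\},
\]
and $F,F'$ have none. Maximizing the idle coordinate gives the stated successors, and (N1) can be read from the table. At each of the three tests, $\sigma^a$ is obtained from $\sigma$ by adding 2 to coordinate $a$, adding 1 to the other tested coordinate, and lowering the idle coordinate to 0. Arm $a$ is active at $\sigma^a$ in all six cases. So (N2) holds.

\emph{The case $K\ge4$.} Station $E$ is not a candidate within the block, because it alone has negative coordinates, and it has at least two of them. For the remaining stations we argue as follows.
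\begin{itemize}
\item For $Q_k$ with $k\le K-2$, coordinate 0 leaves only $Q_j$ with $j>k$ and $F_j$ with $j\ge k$. We have $x_{k+1}(Q_k)=2(K-1)$, while all these stations except $Q_{k+1}$ and $F_k$ have $x_{k+1}\le2(K-2)$.
\item For $Q_{K-1}$, coordinate 0 leaves $Q_K$, $F_{K-1}$ and $Q_{K+1}$. The last is excluded because $x_1(Q_{K+1})=1<2(K-3)=x_1(Q_{K-1})$.
\item For $Q_K$ and for $E$, coordinate 0 leaves only $Q_{K+1}$.
\item For $Q_{K+1}$, all active coordinates are positive. For $1\le k\le K-1$, both $Q_{k+1}$ and $F_k$ have $x_k=0$. This leaves only $Q_1$.
\item For $F_k$, the coordinate $x_{b_k}=2K+2$ leaves nothing, since the arms $b_k$ are distinct.
\end{itemize}
At each step of the loop, the active coordinates strictly increase and the idle coordinate strictly decreases. The same holds for the steps $E\to Q_{K+1}$ and $Q_k\to F_k$. This proves (N1).

For $k\le K-1$, the step $Q_k\to Q_{k+1}$ adds 4 to $x_0$ and 2 to $x_{b_k}$. The step $Q_k\to F_k$ adds 2 to $x_0$ and more than 2 to $x_{b_k}$. The other coordinates of the two successors agree. Arm 0 is active at $Q_{k+1}$, and arm $b_k$ is active at $F_k$. This proves (N2).
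\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
We may assume $\eps\le1$. Apply Proposition~\ref{prop:sim} to this network. The number of particles is $3\cdot8\cdot2=48$ for $K=3$, and $K(2K+1)(K-1)$ for $K\ge4$. Both are at most $2K^3$.

A correct route can leave copy $a$ only for the entry of copy $a+1$. If it reaches the entry of the copy of a best arm, that arm wins all its tests as defender, and the route never leaves. So the route eventually stays in one copy $a$ and avoids its exits.

If $K\ge4$, arm $a$ then wins against every other arm, so $\Delta_a<\eps/2$. If $K=3$, it wins against the winner of the test between the other two arms. In any test on a correct route, the loser's mean exceeds the winner's by less than $\eps/2$. Hence $\Delta_a<\eps$ in both cases.

By \eqref{eq:copy}, any two stations $\tau,\tau'$ of copy $a$ satisfy $x_d(\tau)-x_a(\tau')\le-1$ for $d\ne a$. So \eqref{eq:ratio} gives $n_d(t)\le Ct/R$ for all $d\ne a$ and all large $t$. For large $R$,
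\[
\limsup_{t\to\infty}\Reg(t)/t\le\eps+KC/R\le2\eps\quad\text{almost surely}.
\]
Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

\section{Proofs of Propositions \ref{prop:zero} and \ref{prop:urn}}\label{app:other}

\begin{proof}[Proof of Proposition \ref{prop:zero}]
Suppose that $\calP$ is finite and $0$-reliable. As $u$ ranges over the distinct first coordinates of the particles, the functions $z\mapsto\chi(z,u)$ are distinct and affine. So one value $u$ is the unique minimizer throughout some open interval $J\subset(\eta,1-\eta)$. Let $S=\{i:\theta_1^{(i)}=u\}$. Choose $z'<y<z$ in $J$, and set $\mu=(z,y,\dots,y)$ and $\mu'=(z',y,\dots,y)$. Let $B$ be the event $n_1(t)/t\to1$. Under either instance, and for any way of selecting arms, the strong law shows that $1-w_t(S)$ decays exponentially, almost surely on $B$.

Given a history $\mathcal H$ of length $t_0$, define the \emph{restricted process} by drawing from $w_t$ conditioned on $S$ at all $t\ge t_0$. Then
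\[
\Pr\big\{B,\ I_t\in S\text{ for all }t\ge t_0\ \big|\ \mathcal H\big\}=\E^{\rm res}\Big[\mathbf 1_B\prod_{t\ge t_0}w_t(S)\Big].
\]
The product is almost surely positive on $B$. So the left side is positive if and only if $B$ has positive probability for the restricted process. The latter probability is the same under $\mu$ and $\mu'$, because a reward from arm 1 multiplies all weights in $S$ by the same factor.

Under $\mu$, reliability makes $B$ almost sure. By the conditional Borel--Cantelli lemma, only finitely many draws fall outside $S$. So the left side is positive for some $\mathcal H$ of positive probability. It is then positive under $\mu'$, where $\mathcal H$ also has positive probability. But under $\mu'$, the average regret tends to $y-z'>0$ on $B$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:urn}]
Put $\rho=2(K\ln(KT)/T)^{1/3}$ and $h=\rho^2/(4\ln(KT))$. The claimed bound is $8\rho T+3$, so we may assume $\rho<1/8$, and then $h<1$. Let particle $a$ have coordinate $\delta e^h$ on arm $a$ and $\delta$ on the other arms. As $\delta\to0$, its normalized weight converges to $e^{hs_a}/\sum_de^{hs_d}$, uniformly over histories of length at most $T$. It therefore suffices to prove the bound $8\rho T+2$ for the urn that plays arm $a$ with this probability. We may assume $\mu^*=\max_a\mu_a>0$.

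Run the arms independently in continuous time, playing arm $a$ at rate $e^{hs_a}$. The successive plays before the first explosion have the law of the urn. If $\mu_a>0$, the $k$th success of arm $a$ occurs at time
\[
\frac{S_{a,k}}{\mu_a(1-e^{-h})},\qquad S_{a,k}=\sum_{j=0}^{k-1}v_jZ_{a,j},\qquad v_j=(1-e^{-h})e^{-hj},
\]
where the $Z_{a,j}$ are independent exponential variables of mean one. We have $\E[S_{a,k}]=1-e^{-hk}$, $v_j\le h$ and $\sum_jv_j^2\le h$. Also, $\E[e^{y(Z_{a,j}-1)}]\le e^{y^2}$ for $|y|\le1/2$. Doob's maximal inequality, applied to $\exp(\pm\frac{\rho}{2h}(S_{a,k}-\E[S_{a,k}]))$, shows that the event
\[
B=\big\{|S_{a,k}-(1-e^{-hk})|\le\rho\text{ for all such $a$ and all $k$}\big\}
\]
fails with probability at most $2Ke^{-\rho^2/(4h)}=2/T$.

On $B$, a best arm explodes by time $t^*=(1+\rho)/(\mu^*(1-e^{-h}))\le4/(h\mu^*)$, so all plays of the urn occur before $t^*$. Consider an arm with $\Delta_a\ge4\rho$. If it has $k$ successes by time $t^*$, then $1-e^{-hk}-\rho\le(1+\rho)\mu_a/\mu^*$. Hence
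\[
e^{-hk}\ge\Delta_a/\mu^*-2\rho\ge\Delta_a/(2\mu^*).
\]
Thus on $B$ its rate stays at most $2\mu^*/\Delta_a$ until $t^*$. This also holds if $\mu_a=0$, since the rate is then 1. The expected number of its plays made before $t^*$ while the rate is at most $2\mu^*/\Delta_a$ is at most $8/(h\Delta_a)$.

These arms therefore contribute at most $8K/h=4\rho T$ to the expected regret on $B$. The other arms contribute at most $4\rho T$, and the complement of $B$ contributes at most 2.
\end{proof}

\end{document}
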